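\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\rms}{rms}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SD}{\mathbf{S}_{\mathcal{D}_N}}

\title{Graph Neural Networks in Wireless Networks:\\ A Short Proof of Scalability Across Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) that allocates resources in a small wireless network can be run unchanged in a large one. Garcia Camargo, Wang and Ribeiro bounded the resulting change in loss when both networks are Random Geometric Graphs (RGGs). Their proof, like its later variants, passes through two finite grids and a spectral perturbation analysis. We prove their bound in three inequalities, for any depth and with explicit constants. The idea is that the square root of the loss is a norm, and a stationary signal has the same norm per node on every window. The same idea and a short induction give a stronger result under their hypotheses: at fixed signal power, a GNN with loss $\epsilon$ on $n$ nodes changes its loss by $O(\sqrt{\epsilon}\,n^{-1/4}+n^{-1/2})$ on larger networks. Neither proof uses eigenvalues or requires integral Lipschitz filters.
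\end{abstract}

\section{Introduction}

Learned policies are now a common way to allocate wireless resources. Graph Neural Networks (GNNs) suit this task because their parameters do not depend on the number of devices. In experiments, a GNN trained on a small network keeps its performance on much larger ones \cite{eisen}. This is known as transferability, and it has been analyzed through graphons \cite{ruiz}, sampled continuous operators \cite{levie} and graphops \cite{le}.

Garcia Camargo, Wang and Ribeiro \cite{source} studied transferability on Random Geometric Graphs (RGGs), which are sparse and spatial, as wireless networks are. Their main result \cite[Theorem 3]{source} bounds the difference between the losses on two RGGs of different sizes. The proof moves from the small RGG to a small grid, then to a large grid, and then to the large RGG. The middle step is a tiling and receptive field argument adapted from Owerko et al.\ \cite{owerko}. The outer steps use a trace expansion, an eigendecomposition and generalized Lipschitz gradients. Two later papers, one on conflict graphs \cite{conflict} and one that compares outputs instead of losses \cite{journal}, keep the three steps and treat the outer ones with the Davis--Kahan theorem.

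We replace this chain by one comparison. If a field $y$ on $\mathbb{Z}^2$ is jointly stationary with the target, then its loss is the same on every window. The root loss of the GNN on each RGG differs from that of $y$ by at most the distance between the GNN's performance and $y$. Taking $y=0$ already proves the main theorem of \cite{source}, under fewer hypotheses (Theorem~\ref{thm:main}). Taking $y$ to be the output of the GNN on the infinite lattice proves it again, with an extra factor that tends to zero as the networks grow (Theorem~\ref{thm:decay}).

Both proofs are self-contained, and their ingredients are familiar. The infinite stationary signal is used as a reference in \cite{owerko}. Bounding a filter's error by how far the shift operator is from commuting with sampling is the approach of Levie et al.\ \cite{levie}, and goes back to the consistency and stability argument of Lax and Richtmyer \cite{lax}. Estimates that proceed power by power and layer by layer are standard in GNN stability theory \cite{kenlay,gama}. Our contribution is to apply them to the root loss in a way that removes the tiling, the receptive fields and the spectral analysis.

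\section{Resource Allocation with Graph Neural Networks}

We use the model of \cite{source}. A network of $N$ users has a state $\bx_N\in\mathbb{R}^N$ and a symmetric graph matrix $\bS_N\in\mathbb{R}^{N\times N}$. An allocation $\bp\in\mathbb{R}^N$ has performance $\br(\bp)\in\mathbb{R}^N$, and $\br_N^*$ denotes the optimal performance. All of these may be random. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. On random vectors in $\mathbb{R}^N$ we use the norm
\[
\|\bz\|_N=\Big(\tfrac1N\,\E\|\bz\|^2\Big)^{1/2}.
\]
The loss of a policy $\bm\Phi$ with parameters $\mathbf{H}$ is its mean squared error per node,
\begin{equation}\label{eq:loss}
\cL_N^r=\big\|\br(\bm\Phi(\bx_N,\bS_N;\mathbf{H}))-\br_N^*\big\|_N^2 .
\end{equation}
The expectation is left implicit in the main text of \cite{source} and written out in its appendix. The proofs there identify the performance with the output of the policy, so that $\br(\bp)=\bp$. We allow any performance map that satisfies, on the outputs of the policy,
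\begin{equation}\label{eq:growth}
\|\br(\bp)\|_N\le\Lambda\|\bp\|_N
\end{equation}
for a constant $\Lambda$. This includes the identity, with $\Lambda=1$, and Shannon rates (Section~\ref{sec:examples}).

\subsection{Graph Neural Networks}

A GNN with $L$ layers, taps $\mathbf{H}=(h_{lk})$ and point-wise nonlinearity $\sigma$ computes $\bm\Phi(\bx,\bS;\mathbf{H})=\bz_L$, where
\begin{equation}\label{eq:gnn}
\bz_0=\bx,\qquad \bz_l=\sigma\Big(\sum_{k=0}^{K}h_{lk}\bS^k\bz_{l-1}\Big),\quad l=1,\dots,L.
\end{equation}
Set $A_l=\sum_{k=0}^K|h_{lk}|$ and $A=A_1\cdots A_L$. Sums of absolute taps also enter the constants of \cite{source}, through the quantity $H_K$ of its Theorem 1.

\subsection{Random Geometric Graphs}

A deterministic grid graph (DGG) has as its nodes a window $Q_N\subset\mathbb{Z}^2$ of $N$ points. As in \cite{source}, we take it to be a square. For a field $u:\mathbb{Z}^2\to\mathbb{R}$, let $\sqcap_Nu\in\mathbb{R}^N$ be its restriction to $Q_N$. On the whole lattice, aggregation over neighbors is a convolution with a finite mask $\mathbf{L}$,
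\[
(Tu)(i)=\sum_{j\in\{-M,\dots,M\}^2}\mathbf{L}(j)\,u(i-j).
\]
Call $i$ an interior node if $i+\{-M,\dots,M\}^2\subset Q_N$. The DGG matrix $\SD$ satisfies $[\SD\sqcap_Nu]_i=(Tu)(i)$ at interior nodes. At the remaining boundary nodes the grid may either wrap around or be cut off. The fraction $\beta_N$ of boundary nodes is at most $4M/\sqrt N$.

An RGG joins randomly placed nodes that lie within a fixed distance of each other. Following \cite{source}, we index its nodes by $Q_N$ and measure its departure from the grid by $\cW_N=\bS_N-\SD$. This matrix is symmetric, so $\|\cW_N^2\|=\|\cW_N\|^2$.

The adjacency matrices in \cite{source} are normalized. We take this to mean that $\|\bS_N\|\le1$, and that $\mathbf{L}$ and each row of $\SD$ have absolute sum at most $1$. Any other bound $s$ that is independent of $N$, such as a degree bound, reduces to this case: divide the matrices and the mask by $s$, and multiply $h_{lk}$ by $s^k$.

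\section{Transferability of Graph Neural Networks Across Random Geometric Graphs}

We keep two assumptions of \cite{source}.

\begin{assumption}[Normalized Lipschitz nonlinearity]\label{ass:sigma}
We have $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le|a-b|$ for all $a,b\in\mathbb{R}$.
\end{assumption}

\begin{assumption}[Stationarity]\label{ass:stat}
We have $\bx_N=\sqcap_Nf$ and $\br_N^*=\sqcap_Ng$, where $f$ and $g$ are random fields on $\mathbb{Z}^2$ with finite second moments whose joint law is invariant under translations.
\end{assumption}

For a stationary field $u$, write $\rms(u)=(\E\,u(0)^2)^{1/2}$. All its values have the same second moment, so
\begin{equation}\label{eq:window}
\|\sqcap_Nu\|_N=\rms(u)\qquad\text{for every }N.
\end{equation}
This identity is the only link between scales that we need.

\begin{theorem}\label{thm:main}
Let an $L$-layer GNN be applied on two RGGs with $n<m$ nodes. Suppose that Assumptions~\ref{ass:sigma} and \ref{ass:stat} and condition \eqref{eq:growth} hold. If $\cL_n^r\le\epsilon$, then
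\begin{equation}\label{eq:main}
|\cL_n^r-\cL_m^r|\le2\sqrt\epsilon\,\Delta+\Delta^2,\qquad \Delta=\Lambda A\big(\|\bx_n\|_n+\|\bx_m\|_m\big).
\end{equation}
In particular, with the norm of a random input understood as $(\E\|\bx_N\|^2)^{1/2}$,
\begin{equation}\label{eq:source}
|\cL_n^r-\cL_m^r|=O\Big(\sqrt\epsilon\,\big(n^{-1/2}\|\bx_n\|+m^{-1/2}\|\bx_m\|\big)+n^{-1}\|\bx_n\|^2+m^{-1}\|\bx_m\|^2\Big),
\end{equation}
and the implied constant is at most $2\max\{\Lambda A,(\Lambda A)^2\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Equation \eqref{eq:source} is the conclusion of \cite[Theorem 3]{source}. That theorem omits lower order terms, and it also assumes integral Lipschitz filters and $\E\|\cW_N^2\|=O(N^{-\alpha})$ with $\alpha=2$. Here no term is omitted and neither hypothesis is used.

From Assumption~\ref{ass:stat} the proof uses only the equality $\|\br_n^*\|_n=\|\br_m^*\|_m$, so the inputs may be arbitrary vectors, random or deterministic. This equality cannot be dropped, because it is exactly what \eqref{eq:source} asserts when the inputs vanish.

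The proof can be so short because the right side of \eqref{eq:source} does not shrink with the networks. For a stationary input, $N^{-1}\E\|\bx_N\|^2=\rms(f)^2$ at every size. The discussion in \cite{source} describes a gap that decreases with size, and this is where closeness to the grid matters. The next theorem proves that stronger claim. As in the proofs of \cite{source}, the performance map is the identity and the graph is averaged independently of the input.

\begin{theorem}\label{thm:decay}
Suppose that Assumptions~\ref{ass:sigma} and \ref{ass:stat} hold, that $\br(\bp)=\bp$, and that each of $\bS_n$ and $\bS_m$ is independent of $f$. Put
\[
\eta_N=\big(\E\|\cW_N^2\|\big)^{1/2}+2\sqrt{\beta_N}.
\]
If $\cL_n^r\le\epsilon$, then
\begin{equation}\label{eq:decay}
|\cL_n^r-\cL_m^r|\le2\sqrt\epsilon\,\Delta+\Delta^2,\qquad \Delta=LKA\big(\eta_n\|\bx_n\|_n+\eta_m\|\bx_m\|_m\big).
\end{equation}
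In particular, if $\E\|\cW_N^2\|=O(N^{-\alpha})$ with $\alpha\ge1/2$, then uniformly in $m>n$,
\begin{equation}\label{eq:rate}
|\cL_n^r-\cL_m^r|=O\big(\sqrt\epsilon\,n^{-1/4}\rms(f)+n^{-1/2}\rms(f)^2\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

At $\alpha=2$, this is \eqref{eq:source} with its linear terms multiplied by $n^{-1/4}$ and its quadratic terms by $n^{-1/2}$. For every $\alpha>0$, the bound \eqref{eq:decay} tends to zero as $n$ grows. The perturbation contributes $O(N^{-1-\alpha}\|\bx_N\|^2)$ to $\Delta^2$, where the corresponding term of \cite[Theorem 2]{source} has order $N^{1-\alpha}\|\bx_N\|^2$.

\section{Examples}\label{sec:examples}

We first check condition \eqref{eq:growth} for power allocation. With power gains $c_{ji}\ge0$, noise power $\nu^2$ and $\bp\ge0$, the rates satisfy
\[
0\le r_i(\bp)=\log\Big(1+\frac{c_{ii}p_i}{\nu^2+\sum_{j\ne i}c_{ji}p_j}\Big)\le\frac{c_{ii}}{\nu^2}\,p_i .
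\]
If the direct gains are at most $c$ and $\sigma$ is nonnegative, Theorem~\ref{thm:main} therefore applies to these rates with $\Lambda=c/\nu^2$.

Next we show that \eqref{eq:rate} can be attained. Let $\bS_N=\SD$ be one quarter of the adjacency matrix of the four-neighbor grid, cut off at the boundary, with $N\ge4$. Take $f=g=1$ and $\bm\Phi(\bx,\bS;\mathbf{H})=\bS\bx$. The error has size $1/2$ at the four corners, $1/4$ at the other $4(\sqrt N-2)$ boundary nodes, and $0$ elsewhere. Hence
\[
\cL_N^r=\frac1{4\sqrt N}+\frac1{2N}.
\]
For $m\ge4n$ the gap is at least $n^{-1/2}/8$, while \eqref{eq:rate} with $\epsilon=\cL_n^r$ gives $O(n^{-1/2})$.

\section{Concluding remarks}

The transferability bound of \cite{source} follows from the triangle inequality and a stationary reference field. The zero field gives the bound as stated, and the lattice GNN gives a bound that vanishes with the training size. The second result still relies on the hypothesis of \cite{source} that the RGG is close to a grid in operator norm. We do not claim that uniformly sampled nodes satisfy this hypothesis. For them, a stationary random graph may be a better reference than the lattice.

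\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $N\in\{n,m\}$. Since $|\sigma(t)|\le|t|$ and $\|\bS_N\|\le1$, each layer of \eqref{eq:gnn} satisfies $\|\bz_l\|\le A_l\|\bz_{l-1}\|$. Together with \eqref{eq:growth}, this gives
\begin{equation}
\|\br(\bz_L)\|_N\le\Lambda A\|\bx_N\|_N .
\end{equation}
Now $\sqrt{\cL_N^r}=\|\br(\bz_L)-\br_N^*\|_N$ by \eqref{eq:loss}, and $\|\br_N^*\|_N=\rms(g)$ by \eqref{eq:window}. By the triangle inequality,
\begin{equation}
\big|\sqrt{\cL_N^r}-\rms(g)\big|\le\Lambda A\|\bx_N\|_N .
\end{equation}
Thus $a=\sqrt{\cL_n^r}$ and $b=\sqrt{\cL_m^r}$ differ by at most $\Delta$, and
\begin{equation}\label{eq:square}
|a^2-b^2|=|a-b|(a+b)\le\Delta(2a+\Delta)\le2\sqrt\epsilon\,\Delta+\Delta^2 .
\end{equation}
This is \eqref{eq:main}. Since $\Delta^2\le2(\Lambda A)^2(\|\bx_n\|_n^2+\|\bx_m\|_m^2)$, it implies \eqref{eq:source}.
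\end{proof}

\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

\begin{proof}
Let $N\in\{n,m\}$. We compare the RGG with the lattice, first for one shift and then for the whole GNN.

\emph{One shift.} Let $\bz$ be a random vector, and let $u$ be a stationary field independent of $\bS_N$. Write
\[
\bS_N\bz-\sqcap_NTu=\bS_N(\bz-\sqcap_Nu)+\cW_N\sqcap_Nu+\big(\SD\sqcap_Nu-\sqcap_NTu\big).
\]
In the norm $\|\cdot\|_N$, the first term is at most $\|\bz-\sqcap_Nu\|_N$. By independence and \eqref{eq:window}, the second is at most $(\E\|\cW_N\|^2)^{1/2}\rms(u)$. The third vanishes at interior nodes. At a boundary node it is a linear combination of values of $u$ whose coefficients have absolute sum at most $2$, so its root mean square there is at most $2\rms(u)$. Its norm is therefore at most $2\sqrt{\beta_N}\rms(u)$. Adding the three bounds,
\[
\|\bS_N\bz-\sqcap_NTu\|_N\le\|\bz-\sqcap_Nu\|_N+\eta_N\rms(u).
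\]
The field $Tu$ is again stationary and independent of $\bS_N$, and $\rms(Tu)\le\rms(u)$. We may therefore iterate:
\begin{equation}\label{eq:shift}
\|\bS_N^k\bz-\sqcap_NT^ku\|_N\le\|\bz-\sqcap_Nu\|_N+k\,\eta_N\rms(u),\qquad k\ge0.
\end{equation}

\emph{The GNN.} Run \eqref{eq:gnn} on the lattice, setting $u_0=f$ and $u_l=\sigma(\sum_kh_{lk}T^ku_{l-1})$. Each $u_l$ is obtained from $f$ by a fixed map that commutes with translations. It is thus jointly stationary with $g$ and independent of $\bS_N$. Also $\rms(u_l)\le A_1\cdots A_l\rms(f)$.

Let $\bz_l$ be the layers on the RGG, and put $e_l=\|\bz_l-\sqcap_Nu_l\|_N$. Then $e_0=0$. By Assumption~\ref{ass:sigma} and \eqref{eq:shift},
\[
e_l\le\sum_{k=0}^K|h_{lk}|\,\|\bS_N^k\bz_{l-1}-\sqcap_NT^ku_{l-1}\|_N\le A_l\big(e_{l-1}+K\eta_N\rms(u_{l-1})\big).
\]
Induction gives $e_l\le lK\eta_NA_1\cdots A_l\rms(f)$.

\emph{The loss.} The field $u_L-g$ is stationary and does not depend on $N$. By \eqref{eq:window} and the triangle inequality,
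\[
\big|\sqrt{\cL_N^r}-\rms(u_L-g)\big|\le e_L\le LKA\,\eta_N\|\bx_N\|_N .
\]
The two root losses therefore differ by at most $\Delta$, and \eqref{eq:square} gives \eqref{eq:decay}. If $\alpha\ge1/2$, then $\beta_N\le4M/\sqrt N$ shows that $\eta_n$ and $\eta_m$ are both $O(n^{-1/4})$, which gives \eqref{eq:rate}.
\end{proof}

\noindent\textbf{Remarks.}
(i) If $|f|\le f_{\max}$, independence is not needed. Use the essential supremum of $|u|$ in place of $\rms(u)$ in the first two steps. This gives \eqref{eq:decay} with $f_{\max}$ in place of $\|\bx_N\|_N$.

(ii) Theorem~\ref{thm:decay} extends to performance maps $[\br(\bp)]_i=\psi(p_i,[\bS_N\bp]_i)$, where $\psi$ is $\Lambda$-Lipschitz in each argument. Take $\psi(u_L,Tu_L)$ as the reference field. By \eqref{eq:shift} with $k=1$, its restriction is within $\Lambda(2e_L+\eta_N\rms(u_L))$ of $\br(\bz_L)$. So \eqref{eq:decay} holds with $\Lambda(2LK+1)$ in place of $LK$.

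(iii) With several features per node, both proofs hold with Frobenius norms for the signals and operator norms for the matrix taps $h_{lk}$.

\end{document}
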